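# Sharp bounds on the failure of information monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional acceptability mapping is information monotone if additional information never lowers its expected value. We determine how far this property can fail for mappings lifted from version-independent, upper semicontinuous acceptability functionals. For an income with values in $[0,1]$, information lowers the acceptability by at most $1/4$ on average. The constant is optimal, and a loss of almost $1/4$ can occur for both outcomes of a fair coin. We also find the optimal bound on the probability of a loss of any given size. For an arbitrary integrable income we give an exact formula for the worst expected loss relative to having no information. If the income is unbounded from below, an integral test decides between two cases: either this worst loss is finite, or arbitrarily large losses can be produced with probability one. For bounded incomes we obtain optimal constants for separable multi-period functionals and for two-period compositions whose outer functional is given by a continuous concave distortion. Finally, in two families of mean-deviation mappings that have been listed as information monotone, only the quadratic members have this property, apart from degenerate cases.

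**Key words:** Acceptability functional, conditional risk mapping, information monotonicity, compound convexity, average value-at-risk, sharp inequality

## 1 Introduction

Risk assessments are revised when information arrives, and an assessment that can be improved by withholding information invites misuse. Pflug and Römisch [15] excluded this by an axiom, called information monotonicity, and examined it for the standard constructions of multi-period risk functionals. Their results say whether the axiom holds or fails. We determine by how much it can fail.

Let $(\Omega,\mathcal F,\mathbb P)$ be nonatomic and $1\le p<\infty$. We denote by $\mathfrak A$ the class of proper, upper semicontinuous, version-independent functionals $\mathcal A:L_p\to[-\infty,\infty)$ with the following properties:

(A1) *Translation-equivariance.* $\mathcal A(Y+c)=\mathcal A(Y)+c$ for $c\in\mathbb R$.

(A2) *Concavity.* $\mathcal A$ is concave on $L_p$.

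(A3) *Monotonicity.* $\mathcal A(X)\ge\mathcal A(Y)$ whenever $X\ge Y$.

The main example is the average value-at-risk at level $\alpha\in(0,1]$. If $G_Y$ is the distribution function of $Y$, then (see [14, 16])

$$\mathrm{AV@R}_\alpha(Y)=\frac1\alpha\int_0^\alpha G_Y^{-1}(u)\,du=\sup_{y\in\mathbb R}\Big\{y-\frac1\alpha\mathbb E[y-Y]_+\Big\}=\min_{\mathbb P(B)=\alpha}\mathbb E(Y|B).\tag{1}$$

The supremum is attained at $y=G_Y^{-1}(\alpha)$ if this quantile is finite.

The *lift* $\mathcal A(Y|\mathcal F_1)$ of a version-independent functional is obtained by applying $\mathcal A$ to the conditional distribution of $Y$ given the σ-field $\mathcal F_1$. For positively homogeneous $\mathcal A$ this is the construction in [15, formula (8)]. Compositions of lifts give all sufficiently regular time-consistent risk measures that depend only on the adapted law [2]. The property under study is the following.

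(CA0) **Information monotonicity.** If $\mathcal F_1\subseteq\mathcal F_1'$, then $\mathcal A(Y|\mathcal F_1)\le\mathbb E[\mathcal A(Y|\mathcal F_1')\,|\,\mathcal F_1]$.

For finite σ-fields, (CA0) says that $\mathcal A$ is convex under mixtures of distributions, which is called compound convexity in [14]. Acciaio and Svindland [1] showed that this holds for comonotonic functionals, but not in general. It fails for the mean absolute deviation [3], and the corresponding property of Jensen gaps is studied in [7]. Related one-sided consistency conditions appear in [11, 17]. Kovacevic and Pflug [10] characterized the information-monotone compositions of positively homogeneous mappings. The closest quantitative work seems to be [8], which compares given static and nested functionals on a given tree up to a factor. We know of no earlier sharp bound that is uniform over functionals and σ-fields.

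We prove that (CA0) holds for every $\mathcal A\in\mathfrak A$ and $0\le Y\le1$ once $1/4$ is added to its right-hand side, and that no smaller constant suffices. The optimal bound on the probability that $\mathcal A(Y|\mathcal F_1)<\mathcal A(Y)-c$ is

$$\psi(c)=\begin{cases}1,&0<c\le 1/4,\\ 2-4c,&1/4\le c\le1/3,\\ 1-c,&1/3\le c<1.\end{cases}\tag{2}$$

No $L_p$ bound can replace boundedness. If $Y\in L_p$ is unbounded from below, the expected loss $\mathcal A(Y)-\mathbb E\mathcal A(Y|\mathcal F_1)$ is bounded uniformly in $\mathcal A$ and $\mathcal F_1$ if and only if

$$\int_{-\infty}^0\frac{G_Y(x-c)}{G_Y(x)}\,dx<\infty\quad\text{for some }c>0.\tag{3}$$

Normal and Poisson tails pass this test, whereas exponential tails do not.

We write $G(\cdot|\mathcal F_1)$ for the conditional distribution function of $Y$. In constructions, $\Omega$ may be replaced by its product with the unit interval.

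Section 2 classifies the mean-deviation mappings that satisfy (CA0) and prepares two tools. Section 3 contains the bounds for bounded incomes, the exact formula and the test (3). Section 4 treats multi-period constructions.

## 2 Conditional mappings without information monotonicity

Let $h:\mathbb R\to[0,\infty)$ be convex with $h(0)=0$ and $h\not\equiv0$, and let $\kappa>0$. Consider the deviations

$$D_h(Y)=\mathbb E\,h(Y-\mathbb EY),\qquad M_h(Y)=\inf\Big\{b>0:\mathbb E\,h\Big(\frac{Y-\mathbb EY}{b}\Big)\le\kappa\Big\}.$$

Example 2.9 (a) and (c) of [15], where $\kappa=h(1)$, state that the lifts of $\mathbb E-D_h$ and $\mathbb E-M_h$ satisfy (CA0). The counterexample in [3] contradicts this for $h(x)=|x|$. In fact, only variance and standard deviation remain.

**Theorem 2.1 (Characterization)** *Let $h$ and $\kappa>0$ be as above, let $\lambda>0$, and let $\mathcal D$ be $D_h$ or $M_h$. The lift of $\mathbb E-\lambda\mathcal D$ satisfies (CA0) for all finitely valued $Y$ if and only if $h(x)=kx^2$ for some $k>0$.*

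**Proof.** Sufficiency follows from the decomposition of the conditional variance and the concavity of the square root.

Conversely, (CA0) implies that $\mathcal D$ is concave on finitely supported distributions. Let $E$ be the set of points where $h$ is differentiable. Its complement is countable. Let $\sigma$ be a signed measure with finite support in $E$ that annihilates the functions $1$ and $x$. Choose $\pm\varepsilon,\pm r\in E$ with

$$h(\varepsilon)+h(-\varepsilon)<2\kappa<h(r)+h(-r),$$

and put $F=\operatorname{supp}\sigma\cup\{\pm\varepsilon,\pm r\}$. The functions $1,x,h$ are linearly independent on $F$. By mixing the two symmetric two-point distributions with a centered distribution of full support on $F$, we obtain a centered $\mu_0$ of full support with $\int h\,d\mu_0=\kappa$. Put $\mu_s=\mu_0+s\sigma$ for small $|s|$.

If a concave function is affine on a segment, an affine majorant that touches it at an interior point of the segment touches it along the whole segment. Its gradient is therefore constant along the segment, wherever it exists. We apply this on the simplex of distributions on $F$, where gradients are functions on $F$ modulo constants.

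The function $s\mapsto D_h(\mu_s)$ is affine, and the gradient of $D_h$ at $\mu_s$ is $h(x)-x\int h'\,d\mu_s$. Hence $\int h'\,d\sigma=0$. Since $\sigma$ was arbitrary, $h'$ is affine on $E$, and $h$ is a quadratic polynomial.

For $M_h$, let $\sigma$ also annihilate $h$. On the open simplex, $M_h(\mu)$ is the unique root $b$ of

$$\int h\big((x-m_\mu)/b\big)\,d\mu=\kappa,$$

where $m_\mu$ is the mean of $\mu$. Thus $M_h(\mu_s)=1$. Being concave, $M_h$ is locally Lipschitz. A first-order expansion of the equation therefore shows that $M_h$ is differentiable at $\mu_s$, with gradient

$$\frac{h(x)-x\int h'(z)\,\mu_s(dz)}{\int zh'(z)\,\mu_s(dz)}.$$

The denominator is at least $\kappa$, because $zh'(z)\ge h(z)$. By linear independence, neither integral depends on $s$. So $\sigma$ annihilates $h'$ and $xh'$, and both functions lie in the span of $1,x,h$ on $E$.

In particular, $h'=b_0+b_1x+b_2h$ on $E$, and hence everywhere, since $h$ is locally Lipschitz. If $b_2\ne0$, then $h$ is an affine function plus a nonzero multiple of $e^{b_2x}$. Then $xh'$ does not lie in the span. Hence $b_2=0$, and $h$ is again quadratic. In both cases $h\ge0=h(0)$ gives $h(x)=kx^2$. □

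The quadratic members violate (A3), as one sees from large multiples of indicators of rare events. Thus none of the mappings in Theorem 2.1 is both monotone and information monotone. In particular, all mean-semideviation mappings of finite order violate (CA0).

We now turn to the whole class $\mathfrak A$. We use the known fact [6] that every $\mathcal A\in\mathfrak A$ preserves second-order dominance:

$$\mathrm{AV@R}_\alpha(X)\ge\mathrm{AV@R}_\alpha(Y)\ \text{ for all }\alpha\in(0,1]\quad\Longrightarrow\quad\mathcal A(X)\ge\mathcal A(Y).\tag{4}$$

It follows that $\mathcal A(Y)\le\mathcal A(0)+\mathbb EY$ and that $\mathcal A$ is finite on bounded variables. The lift is measurable, because $\mathcal A$ is upper semicontinuous in the quantile function as an element of $L_p(0,1)$. Its expectation exists in $[-\infty,\infty)$.

Put $w(r)=[1-1/r]_+$, with the conventions $w(0)=0$, $w(\infty)=1$ and $0/0=0$.

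**Proposition 2.2 (Comparison)** *Let $\mathcal A\in\mathfrak A$ and $X,Y\in L_p$, with $\mathcal A(Y)$ finite. Then*

$$\mathcal A(Y)-\mathcal A(X)\le\sup_{0<\alpha\le1}\{\mathrm{AV@R}_\alpha(Y)-\mathrm{AV@R}_\alpha(X)\}.\tag{5}$$

*If $X$ and $Y$ take values in $[0,1]$, the right-hand side is at most $\int_0^1w\big(G_X(x)/G_Y(x)\big)\,dx$.*

**Proof.** If the supremum is a finite number $c$, apply (4) to $X+c$ and $Y$. For values in $[0,1]$,

$$\mathrm{AV@R}_\alpha(Y)=1-\int_0^1\min\{1,G_Y(x)/\alpha\}\,dx.$$

For $0\le g<g'$ we have $\min\{1,g/\alpha\}\ge(g/g')\min\{1,g'/\alpha\}$. Hence

$$\min\{1,g'/\alpha\}-\min\{1,g/\alpha\}\le w(g'/g).$$

For $g\ge g'$ this inequality is trivial. Integration gives the second assertion. □

**Example 2.3** (Adjusted average value-at-risk)
Whenever an income $Y$ is fixed, we write $G=G_Y$ and $a(\alpha)=\mathrm{AV@R}_\alpha(Y)$. The function $a$ is continuous and nondecreasing. For a finite set $I\subset(0,1]$, put

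$$\mathcal B_I(X)=\min_{\alpha\in I}\{\mathrm{AV@R}_\alpha(X)-a(\alpha)\}.$$

Then $\mathcal B_I\in\mathfrak A$ and $\mathcal B_I(Y)=0$. The functional is Lipschitz on $L_1$, and its lift maps $L_p$ into $L_p$, as required in [15]. Such functionals, and the comparison (5), come from [5, 12].

The next construction lets the observation select the level, in the spirit of the random levels in [13].

**Proposition 2.4 (Construction)** *Let $B_1,\dots,B_n$ be disjoint events of positive probability, and let $\alpha_1,\dots,\alpha_n\in I$ satisfy $\sum_j\mathbb P(B_j)/\alpha_j=1$. There is a partition $C_1,\dots,C_n$ with $\mathbb P(C_j)=\mathbb P(B_j)/\alpha_j$ such that, for the σ-field $\mathcal F_1$ it generates,*

$$\mathcal B_I(Y)-\mathcal B_I(Y|\mathcal F_1)\ge a(\alpha_j)-\mathbb E(Y|B_j)\quad\text{on }C_j.$$

**Proof.** Distribute the complement of $\bigcup_jB_j$ so as to obtain sets $C_j\supseteq B_j$ with the stated probabilities. Then $\mathbb P(B_j|C_j)=\alpha_j$. The last expression in (1) gives $\mathrm{AV@R}_{\alpha_j}(Y|\mathcal F_1)\le\mathbb E(Y|B_j)$ on $C_j$. □

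## 3 Information and the loss of acceptability

If $\mathcal A(Y)$ is finite, we call

$$V=\mathcal A(Y)-\mathcal A(Y|\mathcal F_1)$$

the *loss* caused by $\mathcal F_1$. Condition (CA0) implies $\mathbb EV\le0$. We first consider incomes with values in $[0,1]$. Other intervals are covered by translation and scaling, since $X\mapsto\mathcal A(rX)/r$ belongs to $\mathfrak A$ for $r>0$.

**Theorem 3.1 (Expected loss)** *If $\mathcal A\in\mathfrak A$, $0\le Y\le1$ and $\mathcal F_1\subseteq\mathcal F_1'$, then*

$$\mathcal A(Y|\mathcal F_1)\le\mathbb E[\mathcal A(Y|\mathcal F_1')\,|\,\mathcal F_1]+\tfrac14.$$

*The constant is optimal, even among positively homogeneous functionals.*

**Proof.** Put $R(x)=G(x|\mathcal F_1')/G(x|\mathcal F_1)$. For fixed $x$, the numerator vanishes almost surely where the denominator does. The tower property and Proposition 2.2 give

$$\mathbb E(R(x)|\mathcal F_1)\le1,\qquad \mathcal A(Y|\mathcal F_1)-\mathcal A(Y|\mathcal F_1')\le\int_0^1w(R(x))\,dx.\tag{6}$$

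Since $(r-2)^2\ge0$, we have $w(r)\le r/4$, and the inequality follows by Fubini's theorem. Optimality is shown by the next example. □

**Example 3.2** (A positively homogeneous functional)
Let $\mathcal F_1$ be generated by a fair coin and let $0<\varepsilon<1$. Let $Y\in\{0,1\}$ vanish with conditional probability $\varepsilon$ on heads and $\varepsilon^2$ on tails. For

$$\mathcal A=\min\{\mathrm{AV@R}_\varepsilon,\ \tfrac12\mathbb E+\tfrac12\mathrm{AV@R}_{\varepsilon^2}\}$$

we get $\mathcal A(Y)=(1-\varepsilon)/2$. The conditional value is $0$ on heads and at most $1/2$ on tails. Thus $\mathbb EV\ge\frac14-\frac\varepsilon2$.

The loss may even be certain.

**Example 3.3** (A sure loss)
Let $0<\varepsilon\le q\le1/2$, and let $\mathcal F_1$ be generated by three disjoint events with probabilities $q$, $q$ and $1-2q$. On the first event, $Y=0$ with conditional probability $\varepsilon^2$. On the second, $Y=1/2$ with conditional probability $\varepsilon$. In all other cases $Y=1$. Then

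$$a(\varepsilon^2)=\frac{1-q}2,\qquad a(\varepsilon)=1-\frac q2-q\varepsilon.$$

The conditional $\mathrm{AV@R}_{\varepsilon^2}$ is $0$ on the first event, and the conditional $\mathrm{AV@R}_\varepsilon$ is $1/2$ on the second. For $\mathcal B_I$ with $I=\{\varepsilon^2,\varepsilon\}$ it follows that

$$\mathbb P\Big(V\ge\frac{1-q}2-q\varepsilon\Big)\ge2q.$$

For $q=1/2$, both outcomes of a fair coin lower the acceptability by at least $\frac14-\frac\varepsilon2$.

To show that this example is extremal for losses between $1/4$ and $1/3$, we need an inequality for the function $\pi(y)=\mathbb E[y-Y]_+$.

**Proposition 3.4** *Let $0\le Y\le1$ and $0<c<1$. If $Q\subset[0,1]$ is a nonempty finite set on which $\pi$ is positive, then*

$$\mathbb E\max_{y\in Q}\frac{[y-c-Y]_+}{\pi(y)}\le\max_{n\ge1}\,n(1-nc).$$

**Proof.** A *configuration* is a finite list of triples $(m_k,x_k,y_k)$ with $m_k>0$, $0\le x_k<y_k-c$ and $y_k\le1$. Its value is

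$$W=\sum_k\frac{m_k(y_k-c-x_k)}{\sum_jm_j[y_k-x_j]_+}.\tag{7}$$

Partition the event on which the maximum is positive according to a maximizer $y_k\in Q$. For each part of positive probability, let $m_k$ be its probability and $x_k$ the conditional mean of $Y$. Jensen's inequality gives $\sum_jm_j[y-x_j]_+\le\pi(y)$. The expectation to be estimated is therefore at most $W$.

We bound $W$ by induction on the number $n$ of triples. Keep all $(m_j,x_j)$ fixed, and regard the $k$-th term of (7) as a function of $y_k\in[x_k+c,1]$. It vanishes at the left endpoint. Between consecutive points $x_j$ it is a quotient of affine functions with positive denominator, and hence monotone. Its maximum is thus attained at $1$ or at some $x_j>x_k+c$. Move each $y_k$ to such a maximizer. This does not decrease $W$.

If two of the $y_k$ now coincide, merge the two triples by adding their masses and taking the barycenter of their $x$-coordinates. The sum of their numerators is unchanged, and no denominator increases. The induction hypothesis then applies.

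Otherwise the $y_k$ are distinct. Order the triples so that $x_1\ge\dots\ge x_n$, and put $x_0=1$. Then $y_k\in\{x_0,\dots,x_{k-1}\}$ for every $k$, and distinctness forces $y_1=x_0$, $y_2=x_1$, and so on. The positive numbers $d_k=y_k-x_k$ therefore have sum at most $1$. The $k$-th denominator in (7) is at least $m_kd_k$, so

$$W\le\sum_{k=1}^n\Big(1-\frac c{d_k}\Big)\le n-cn^2$$

by the Cauchy–Schwarz inequality. This case includes $n=1$ and completes the induction. □

**Theorem 3.5 (Probability of a loss)** *Let $0<c<1$. The supremum of $\mathbb P(V>c)$ over all $\mathcal A\in\mathfrak A$, all $0\le Y\le1$ and all σ-fields $\mathcal F_1$ is the number $\psi(c)$ in (2).*

**Proof.** If $V>c$, then by (5) and continuity there is a rational $\alpha\in(0,1]$ with

$$a(\alpha)-\mathrm{AV@R}_\alpha(Y|\mathcal F_1)>c.$$

Put $y=G^{-1}(\alpha)\in[0,1]$, so that $a(\alpha)=y-\pi(y)/\alpha$. Inserting $y-c$ into the conditional version of (1) gives

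$$\mathbb E([y-c-Y]_+|\mathcal F_1)>\pi(y).\tag{8}$$

Only countably many $y$ occur, and the event (8) is null if $\pi(y)=0$. On a finite union of the remaining events, the conditional expectation of the corresponding maximum in Proposition 3.4 exceeds $1$. Markov's inequality and passage to the countable union yield

$$\mathbb P(V>c)\le\max_{n\ge1}n(1-nc).$$

For $c\ge1/4$ the maximum is attained at $n=1$ or $n=2$, and it equals $\psi(c)$. For $c<1/4$ the upper bound is trivial.

For the lower bound when $c\le1/3$, use Example 3.3 with any $q\le1/2$ such that $q<1-2c$, and with $\varepsilon$ small. When $c\ge1/3$, take $\mathcal A=\mathbb E$, $\mathcal F_1=\sigma(Y)$ and $Y\in\{0,1\}$ with $\mathbb EY$ slightly above $c$. □

Concavity cannot be dropped from these theorems. For the median $G^{-1}(1/2)$, take $Y\in\{0,1\}$ with $\mathbb P(Y=0)=\frac12-\varepsilon$. An observation that raises this probability to $1/2$ on an event of probability $1-2\varepsilon$ causes the loss $1$ on that event.

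We now fix an arbitrary $Y\in L_p$ and define its *information defect*

$$\Delta(Y)=\sup\{\mathcal A(Y)-\mathbb E\mathcal A(Y|\mathcal F_1):\ \mathcal A\in\mathfrak A,\ \mathcal A(Y)>-\infty,\ \mathcal F_1\subseteq\mathcal F\}.$$

For fixed $\mathcal A$, the choice of $\mathcal F_1$ is a concavification problem as in [9]. The joint problem reduces to a one-dimensional minimization, which has the form of an optimized certainty equivalent [4].

**Theorem 3.6 (Representation)** *For every $Y\in L_p$,*

$$\Delta(Y)=\inf_{c\in\mathbb R}\{c+\mathbb E\,\ell(Y+c)\},\qquad \ell(x)=\sup_{0<\alpha\le1}\frac{[\mathrm{AV@R}_\alpha(Y)-x]_+}{\alpha}.\tag{9}$$

*Both sides may be infinite. The supremum defining $\Delta(Y)$ is approached by the functionals $\mathcal B_I$ and finite σ-fields.*

**Proof.** Insert $y=a(\alpha)-c$ into the conditional version of (1). This gives

$$a(\alpha)-\mathrm{AV@R}_\alpha(Y|\mathcal F_1)\le c+\frac1\alpha\mathbb E([a(\alpha)-c-Y]_+|\mathcal F_1)\le c+\mathbb E(\ell(Y+c)|\mathcal F_1).$$

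Together with (5), this proves "$\le$" in (9).

For the converse, let $I$ be finite and contain $1/2$. Let $\ell_I$ be the maximum of $0$ and the affine functions $(a(\alpha)-x)/\alpha$, $\alpha\in I$. The function

$$\phi_I(c)=c+\mathbb E\,\ell_I(Y+c)$$

is finite and convex, and it tends to $\infty$ as $|c|\to\infty$. Let $c$ be a minimizer.

Let $Z_-$ and $Z_+$ be the smallest and the largest absolute slope among the pieces of $\ell_I$ that are active at $Y+c$. The right and left derivatives of $\phi_I$ at $c$ are $1-\mathbb EZ_-$ and $1-\mathbb EZ_+$. Hence $\mathbb EZ_-\le1\le\mathbb EZ_+$. Since the space is nonatomic, some variable $Z$ that equals $Z_+$ on an event and $Z_-$ on its complement has $\mathbb EZ=1$.

The events $B_\alpha=\{Z=1/\alpha\}$ satisfy $\sum_{\alpha\in I}\mathbb P(B_\alpha)/\alpha=1$. After discarding null events, Proposition 2.4 yields a finite σ-field for which the loss of $\mathcal B_I$ satisfies

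$$\mathbb EV\ge\sum_{\alpha\in I}\frac{\mathbb E[(a(\alpha)-Y)\mathbb 1_{B_\alpha}]}{\alpha}=c+\sum_{\alpha\in I}\frac{\mathbb E[(a(\alpha)-Y-c)\mathbb 1_{B_\alpha}]}{\alpha}=\min\phi_I.$$

Let $I_k$ increase to the set of rational levels, and put $\gamma=\sup_k\min\phi_{I_k}\le\Delta(Y)$. If $\gamma=\infty$, we are done. Otherwise the sets $\{\phi_{I_k}\le\gamma\}$ are nonempty, compact and decreasing. At a common point $c$, monotone convergence gives $c+\mathbb E\,\ell(Y+c)\le\gamma$. □

If $Y$ is unbounded from below, positive homogeneity does not reduce the defect. The constants in $\mathcal B_I$ can then be imitated by small weights on a remote part of the tail.

**Proposition 3.7 (Positive homogeneity)** *Let $Y\in L_p$ be unbounded from below, let $I$ be finite, and let $C_1,\dots,C_n$ be a partition into events of positive probability. For every $\eta>0$ there are a partition $C_1',\dots,C_n'$ with $\mathbb P(C_j\triangle C_j')<\eta$ and a finite, positively homogeneous $\mathcal C\in\mathfrak A$ such that the loss of $\mathcal C$ on $C_j'$ differs from the loss of $\mathcal B_I$ on $C_j$ by less than $\eta$, for every $j$.*

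**Proof.** Keep the partition on $\{Y\ge-r\}$. On $\{Y<-r\}$, draw the index $j$ anew, independently of $Y$, with probabilities $\mathbb P(C_j|Y\ge-r)$. For the resulting sets $C_j'$, the conditional distribution of $Y$ given $C_j'$ agrees with the unconditional one on $(-\infty,-r)$.

As $r\to\infty$, we have $\mathbb P(C_j\triangle C_j')\to0$. The conditional distributions then converge in total variation, together with their first absolute moments. Hence the values of $\mathcal B_I$ converge as well. Fix a sufficiently large $r$.

For $0<\beta<\mathbb P(Y<-r)$, the unconditional and all $n$ conditional values of $\mathrm{AV@R}_\beta$ equal $a(\beta)$. Moreover, $a(\beta)\to-\infty$ as $\beta\to0$. Put $a_*=\min_Ia$ and, for small $\beta$,

$$\varepsilon_\alpha=\frac{a(\alpha)-a_*}{|a(\beta)|},\qquad \mathcal C=\min_{\alpha\in I}\{(1-\varepsilon_\alpha)\mathrm{AV@R}_\alpha+\varepsilon_\alpha\mathrm{AV@R}_\beta\}.$$

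Then $\varepsilon_\alpha\to0$ and $\varepsilon_\alpha a(\beta)=a_*-a(\alpha)$. At each of the $n+1$ distributions, $\mathcal C$ therefore tends to $\mathcal B_I+a_*$ as $\beta\to0$. The constant $a_*$ cancels in the loss. □

**Theorem 3.8 (Dichotomy)** *Let $Y\in L_p$ be unbounded from below. The following are equivalent.*

*(i) $\Delta(Y)=\infty$.*

*(ii) $\int_{-\infty}^0G(x-c)/G(x)\,dx=\infty$ for every $c>0$.*

*(iii) For every $c>0$ there are a finite, positively homogeneous $\mathcal A\in\mathfrak A$ and a finite σ-field $\mathcal F_1$ with $\mathcal A(Y|\mathcal F_1)\le\mathcal A(Y)-c$ almost surely.*

**Proof.** Clearly (iii) implies (i).

If $y<a(\alpha)$, then $y<G^{-1}(\alpha)$ and so $G(y)<\alpha$. Since $a(\alpha)\le\mathbb EY$, it follows that $\ell(x)\le\int_{-\infty}^{\mathbb EY}\mathbb 1_{\{x\le y\}}G(y)^{-1}dy$. By (9),

$$\Delta(Y)\le c+\int_{-\infty}^{\mathbb EY}\frac{G(y-c)}{G(y)}\,dy.$$

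Thus (i) implies (ii).

For the remaining implication, call $c>0$ *attainable* if there are finitely many disjoint events $B_j$ of positive probability and levels $\alpha_j\in(0,1]$ with

$$\mathbb E(Y|B_j)\le a(\alpha_j)-c,\qquad\sum_j\frac{\mathbb P(B_j)}{\alpha_j}\ge1.\tag{10}$$

Raising the levels continuously towards $1$ preserves the first condition, so the sum can be made equal to $1$. By Propositions 2.4 and 3.7, (iii) holds if every $c$ is attainable. We suppose that some $c$ is not attainable and show that (ii) fails.

First, there is an $\alpha_0\in(0,1]$ with

$$a(\alpha/2)\ge a(\alpha)-c\qquad\text{for all }\alpha\le\alpha_0.\tag{11}$$

Suppose otherwise, write $Y=G^{-1}(U)$ with $U$ uniform, and choose a level $\alpha_1$ that violates the inequality. For sufficiently small $u_1\in(0,\alpha_1/4]$, the event $B_1=\{u_1<U\le\alpha_1/2\}$ satisfies the first condition in (10), and $\mathbb P(B_1)/\alpha_1\ge1/4$. Repeat this with a violating level $\alpha_2\le u_1$, and so on. Four steps give (10), a contradiction.

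Next let $2G(x)\le\alpha_0$. Since $G^{-1}(u)>x$ for $u>G(x)$, we have $a(2G(x))\ge\frac12a(G(x))+\frac12x$. With (11) this gives

$$a(2G(x))\ge x-c.\tag{12}$$

Two further applications of (11) give $G^{-1}(G(x)/2)\ge a(G(x)/2)\ge x-3c$. Consequently,

$$G(x-4c)\le G(x)/2.\tag{13}$$

Choose $x_0$ with $2G(x_0)\le\alpha_0$, and put

$$x_k=x_0-4ck,\qquad g_k=G(x_k),\qquad B_k=\{x_{k+2}<Y\le x_{k+1}\}.$$

By (12), the event $B_k$ and the level $2g_k$ satisfy the first condition in (10). By (13), $\mathbb P(B_k)\ge g_{k+1}/2>0$. Since $c$ is not attainable, $\sum_kg_{k+1}/g_k\le4$. On $[x_{k+1},x_k]$ we have $G(x-8c)/G(x)\le g_{k+2}/g_{k+1}$. Therefore

$$\int_{-\infty}^{x_0}\frac{G(x-8c)}{G(x)}\,dx\le16c,$$

and (ii) fails. □

**Example 3.9** (Information defects)

(a) If $Y$ is uniform on $[0,1]$, then $\ell(x)=[\frac12-x]_+$ for $x\ge0$ and $\ell(x)=\infty$ for $x<0$. Formula (9) gives $\Delta(Y)=1/8$.

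(b) If $Y$ is normal, the integrand in (3) decays exponentially. If $-Y$ is Poisson, it is $O(x^{-2})$ for $c=2$. In both cases the defect is finite.

(c) If $-Y$ is exponential, the integrand is a positive constant. Sure losses of arbitrary size are then possible.

(d) Let $G(x)=\exp(-|x|(\log|x|)^\beta)$ near $-\infty$, with $\beta>0$. The logarithm of the integrand is asymptotic to $-c(\log|x|)^\beta$, so the defect is finite exactly when $\beta\ge1$. Even the existence of all exponential moments is therefore insufficient.

## 4 Bounds for multi-period constructions

Throughout this section, $\mathfrak F=(\mathcal F_0,\dots,\mathcal F_T)$ and $\mathfrak F'$ are filtrations that start with the trivial σ-field.

### 4.1 Separable constructions

For $\mathcal A_1,\dots,\mathcal A_T\in\mathfrak A$, the separable expected conditional functional of [15] is

$$\mathcal A(Y;\mathfrak F)=\sum_{t=1}^T\mathbb E\,\mathcal A_t(Y_t|\mathcal F_{t-1}).$$

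**Proposition 4.1** *Let $Y$ be adapted to $\mathfrak F$, and let $Y_t$ take values in an interval of length $r_t$. If $\mathfrak F\subseteq\mathfrak F'$, then*

$$\mathcal A(Y;\mathfrak F)\le\mathcal A(Y;\mathfrak F')+\frac14\sum_{t=2}^Tr_t.$$

*The bound is optimal, even for positively homogeneous $\mathcal A_t$.*

**Proof.** Apply Theorem 3.1 to each term with $t\ge2$. For optimality, take independent rescaled copies of Example 3.2. Before time $T$, let $\mathfrak F$ record only the incomes, and let $\mathfrak F'$ also reveal the coin belonging to $Y_t$ at time $t-1$, for $t\ge2$. □

### 4.2 The process of conditional values

Under (CA0), the process $X_t=\mathcal A(Y|\mathcal F_t)$ is a submartingale [15, Remark 2.1]. The next result describes what remains true without (CA0). Put $V^*=\max_{0\le t\le T}(X_0-X_t)$.

**Theorem 4.2** *Let $\mathcal A\in\mathfrak A$ and $0\le Y\le1$.*

*(a) There is a submartingale $S$ with $|S_t-X_t|\le1/8$ for all $t$.*

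*(b) $\mathbb P(V^*>c)\le\psi(c)$ for $0<c<1$.*

*(c) $\mathbb E\varphi(V^*)\le\int_0^1\varphi(u)\,du$ for every nondecreasing convex $\varphi:\mathbb R\to\mathbb R$. In particular, $\mathbb EV^*\le1/2$.*

*Each bound is optimal among bounds that do not depend on $\mathcal A$, $Y$, $\mathfrak F$ and $T$.*

**Proof.** For a stopping time $\tau$, the conditional distributions given $\mathcal F_\tau$ and $\mathcal F_t$ agree on $\{\tau=t\}$. Hence $X_\tau=\mathcal A(Y|\mathcal F_\tau)$.

(a) The lower Snell envelope, defined by $N_T=X_T$ and $N_t=\min\{X_t,\mathbb E(N_{t+1}|\mathcal F_t)\}$, is a submartingale below $X$. It satisfies $N_t=\mathbb E(X_\tau|\mathcal F_t)$, where $\tau$ is the first time $s\ge t$ with $N_s=X_s$. Theorem 3.1 gives $N_t\ge X_t-1/4$, so we may take $S=N+1/8$. Conversely, a submartingale within distance $\delta$ of $X$ forces $X_0-\mathbb EX_1\le2\delta$. Example 3.2 therefore shows optimality.

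(b) Stop at the first time when $X_0-X_t>c$, or at $T$ if there is none, and apply Theorem 3.5. That theorem also gives optimality.

(c) For each $x$, the process $R_t(x)=G(x|\mathcal F_t)/G(x)$ is a nonnegative martingale with mean at most $1$. Put $W(x)=w(\max_tR_t(x))$. Doob's maximal inequality gives $\mathbb P(W(x)\ge u)\le1-u$ for $0<u<1$. Proposition 2.2 gives $V^*\le\int_0^1W(x)\,dx$. By Jensen's inequality,

$$\mathbb E\varphi(V^*)\le\int_0^1\mathbb E\varphi(W(x))\,dx\le\int_0^1\varphi(u)\,du.$$

For optimality, let $J$ be uniform on $\{0,\dots,T\}$ and $Y=\mathbb 1_{\{J\ne0\}}$. Let $\mathcal F_t$ be generated by the events $\{J=1\},\dots,\{J=t\}$, and use $\mathcal B_I$ with $I=\{1,\frac12,\dots,\frac1{T+1}\}$. The event $J\notin\{1,\dots,t\}$ has probability $1-t/(T+1)$. On it, the conditional $\mathrm{AV@R}$ at level $\alpha=1/(T+1-t)$ vanishes, whereas $a(\alpha)=t/(T+1)$. Hence $V^*$ stochastically dominates $J/(T+1)$. Now let $T\to\infty$. □

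The expectation, which satisfies (CA0), already shows that the bound in (b) cannot be smaller than $1-c$. Thus giving up (CA0) increases the worst-case probability of a fall by more than $c$ exactly when $c<1/3$.

### 4.3 Composition of conditional mappings

Let $H:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $H(0)=0$ and $H(1)=1$. The distortion functional

$$\mathcal A_H(X)=\int_0^1G_X^{-1}(u)H'(u)\,du$$

is a mixture of average values-at-risk, and is therefore superadditive on bounded variables. As in [15, Section 4.2], we compose it with an inner conditional mapping.

**Theorem 4.3** *If $\mathcal A\in\mathfrak A$, $0\le Y\le1$ and $\mathcal F_1\subseteq\mathcal F_1'$, then*

$$\mathcal A_H\big(\mathcal A(Y|\mathcal F_1)\big)-\mathcal A_H\big(\mathcal A(Y|\mathcal F_1')\big)\le K_H:=\max_{0\le q\le1}\Big\{H(q)-\Big(\int_0^q\sqrt{H'(u)}\,du\Big)^2\Big\}.$$

*The constant is optimal for every such $H$.*

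**Proof.** Put $D=\mathcal A(Y|\mathcal F_1)-\mathcal A(Y|\mathcal F_1')$. By superadditivity, the left-hand side is at most $-\mathcal A_H(-D)=\mathbb E(DZ)$, where $Z$ is comonotone with $D$ and distributed as $H'(U)$ for uniform $U$. In view of (6), it suffices to show that $\mathbb E(Zw(R))\le K_H$ whenever $R\ge0$ and $\mathbb ER\le1$.

Let $r$ be the nonincreasing rearrangement of $R$, and put $q=\mathbb P(R>1)$. The rearrangement inequality and the Cauchy–Schwarz inequality give

$$\mathbb E(Zw(R))\le\int_0^1H'w(r)\,du=H(q)-\int_0^q\frac{H'}r\,du\le H(q)-\Big(\int_0^q\sqrt{H'}\,du\Big)^2.$$

For optimality, let $r$ be a nonnegative, nonincreasing step function with integral $1$, and put $R=r(U)$. For small $s>0$, choose $Y\in\{0,1\}$ with $\mathbb P(Y=0|R)=sR$. Let $\mathcal F_1$ be trivial and $\mathcal F_1'=\sigma(R)$. Let $I$ consist of $1$ and the positive values of $sR$.

Where $R>1$, the level $sR$ gives $\mathcal B_I(Y|\mathcal F_1')\le-w(R)$. Elsewhere, the level $1$ gives $\mathcal B_I(Y|\mathcal F_1')\le s$. Since $\mathcal B_I(Y)=0$, the difference in the theorem is at least

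$$\int_0^1H'w(r)\,du-s.$$

Given $q>0$, let $r$ run through the dyadic averages of

$$r_q=\frac{\sqrt{H'}\,\mathbb 1_{[0,q]}}{\int_0^q\sqrt{H'}\,du},$$

and let $s\to0$. By dominated convergence, the lower bounds tend to

$$\int_0^1H'w(r_q)\,du\ge H(q)-\Big(\int_0^q\sqrt{H'}\,du\Big)^2.$$

Taking the supremum over $q$ completes the proof. □

**Example 4.4** (Nested average value-at-risk)
If the outer functional is $\mathrm{AV@R}_\beta$, then

$$K_H=\begin{cases}1-\beta,&\beta\le1/2,\\ 1/(4\beta),&\beta\ge1/2.\end{cases}$$

Let $Y\in\{0,1\}$ vanish with probability $\beta^2$, and let $\mathcal F_1'$ be generated by an event of probability $\beta$ that contains $\{Y=0\}$. The nested $\mathrm{AV@R}_\beta$ equals $1-\beta$ for the trivial σ-field and $0$ for $\mathcal F_1'$. For $\beta\le1/2$, the functional in [15, Example 4.8] therefore violates information monotonicity by the largest amount that any inner functional from $\mathfrak A$ can produce.

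Some of the optimality examples for Theorems 3.5, 4.2 (b), (c) and 4.3 are not positively homogeneous. We do not determine the corresponding optimal bounds within the positively homogeneous class.
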